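\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{\bf Complete validation of control variables in panel data models with a generalized factor structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the error of a linear panel model contains an unknown function of individual effects and common factors, the slope can be identified through observed controls. The required conditional mean independence is regarded as not fully testable. We determine what can be tested, and how precisely. For the single unknown function in the outcome equation, no test has both pointwise asymptotic level and consistency, even if that function is continuous. The hypothesis that the controls work for every such function is, in contrast, fully testable. We give a statistic that is asymptotically standard normal under this hypothesis and diverges under every violation, whatever the number, strength or functional form of the factors. We then find the exact detection boundary. With $N$ and $T$ of the same order and $d_w$ controls of smoothness $s$, the smallest worst-case confounding bias that can be detected is of order $(NT)^{-\min\{1/4,\,3s/(2d_w)\}}$. Nonparametric adjustment for the controls therefore leaves the rate unchanged if and only if $s\ge d_w/6$.
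\end{abstract}

\section{Introduction}\label{sec1}

Many panel studies of the effect of regressors $x_{it}\in\mathbb R^{d_x}$ on an outcome $y_{it}$ rest on the equation
\begin{equation}\label{model}
y_{it}=x_{it}'\beta+m_0(\lambda_i,f_t)+u_{it},\qquad 1\le i\le N,\quad 1\le t\le T.
\end{equation}
The individual effects $\lambda_i$ and common factors $f_t$ are unobserved and may be related to the regressors, $m_0$ is unknown, and $u_{it}$ is an exogenous disturbance. Countries that respond differently to global shocks fit this description, as do workers whose skills are priced differently over time.

For $m_0(\lambda,f)=\lambda'f$, the standard estimators are those of Pesaran (2006) and Bai (2009). Freeman and Weidner (2023), Beyhum and Mugnier (2025) and Freeman and Kristensen (2026) let $m_0$ be an unknown smooth function of finite-dimensional effects. Armstrong, Weidner and Zeleneev (2023) obtain inference from bounds on its rank or nuclear norm. Rodriguez-Poo, Soberon and Sperlich (2025), henceforth RSS, take another route. They suppose that observed controls $w_{it}\in\mathbb R^{d_w}$ satisfy
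\begin{equation}\label{CM}
E[m_0(\lambda_i,f_t)\mid x_{it},w_{it}]=E[m_0(\lambda_i,f_t)\mid w_{it}]\equiv g(w_{it}).
\end{equation}
Then (\ref{model}) becomes a partially linear regression, and identification uses no property of $m_0$ other than (\ref{CM}).

To validate (\ref{CM}), RSS propose a conditional moment test in the manner of Zheng (1996). They caution that its power comes only from nonlinearities and interactions, and that conditions of this kind cannot be fully tested. The blind spot contains the most familiar confounder. Let $x_{it}=\lambda_i+f_t+e_{it}$ with independent standard normal terms, let $m_0=\lambda_i+f_t$, and let the control be irrelevant. The partially linear regression is then correctly specified, but its slope is $\beta+2/3$.

We ask whether this is a limitation of one test or of the data, and obtain four results.

i) Condition (\ref{CM}) itself cannot be fully tested when $m_0$ is only known to be continuous. This holds even if the level need only be correct asymptotically at each fixed data-generating process (DGP).

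ii) Since $m_0$ is unknown, it is natural to ask that the controls satisfy (\ref{CM}) whatever $m_0$ may be. This hypothesis is fully testable. Our test uses normal critical values, allows serial dependence, and needs neither outcomes nor estimated factors. It detects every violation of (\ref{CM}), including the one above.

iii) At every DGP, either the test eventually rejects or a confidence interval of length $O_p((NT)^{-1/2})$ is asymptotically valid, under rate conditions on the first-step regressions. No untested assumption on the validity of the controls remains.

iv) Our main theorem gives the minimax detection boundary, without logarithmic gaps. In balanced panels, measured by the worst-case bias of the slope, it is
\begin{equation}\label{rate}
\delta_{NT}=(NT)^{-\min\{1/4,\ 3s/(2d_w)\}},
\end{equation}
where $s$ is the smoothness of $E(x_{it}\mid w_{it})$ and of the density of $w_{it}$. The usual fourth-root condition on a first step asks for $s>d_w/2$, whereas the true threshold is $s=d_w/6$. With two derivatives, as in RSS, this allows twelve controls instead of three.

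Several ingredients have predecessors. Tests for correlation between regressors and unobserved effects go back to Hausman (1978) and Mundlak (1978), and Kapetanios, Serlenga and Shin (2024) treat interactive effects. Karlsson and Krijthe (2023) detect hidden confounding from dependence within multiple environments. That rectangles detect all structure in a two-way array is the quasirandomness principle of Chung, Graham and Wilson (1989). Our normal test is related to the cross-sectional dependence tests of Breusch and Pagan (1980) and Chen, Gao and Li (2012), and to the covariance tests of Chen, Zhang and Zhong (2010). The exponent $1/4$ is the known threshold for detecting a weak factor; see Cai and Ma (2013). Topological obstructions to testing are studied by Dembo and Peres (1994).

When all variables are observed, Shah and Peters (2020) show that conditional independence is not testable without restrictions, and Neykov, Balakrishnan and Wasserman (2021) derive minimax rates. From Robins et al.\ (2008, 2009) we borrow projections finer than the sample size and priors made of random bumps. In our problem one of the three variables is never observed. To our knowledge, the boundary (\ref{rate}), the forest argument behind its lower bound and the estimated nets that attain it are new.

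Section \ref{sec2} formulates the hypothesis and gives the impossibility result. Section \ref{sec3} presents the test and the inference it supports. Section \ref{sec4} establishes the detection boundary, and Section \ref{sec5} concludes. All proofs are in Appendix A.

\section{The hypothesis and its testability}\label{sec2}

\subsection{Modeling and hypothesis}

Write $\chi_{it}=(x_{it},w_{it})$, $\ddot x_{it}=x_{it}-E(x_{it}\mid w_{it})$ and $\Omega_x=E(\ddot x_{it}\ddot x_{it}')$. Let $\mathbb D$ be the $\sigma$-field generated by all $\lambda_i$ and $f_t$. We drop subscripts for a generic observation.

\begin{assumption}\label{A1}
a) $\chi_{it}=F(\lambda_i,f_t,e_{it})$ for a measurable $F$. The $\lambda_i$ are i.i.d., $\{f_t\}$ is strictly stationary and ergodic, and the processes $\{e_{it}\}_t$ are strictly stationary and i.i.d.\ across $i$. These three families are independent and take values in standard Borel spaces.

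b) $E(u_{it}\mid\chi_{it},\mathbb D)=0$. The variables $x$, $u$ and $m_0(\lambda,f)$ are square integrable, and $\Omega_x$ is nonsingular.
\end{assumption}

The latent variables may be infinite dimensional, and $F$ need not be continuous. As in RSS, the exogeneity of $u_{it}$ is maintained throughout. The population coefficient of the partially linear regression is
\begin{equation}\label{bias}
\beta_w=\Omega_x^{-1}E(\ddot xy)=\beta+\Omega_x^{-1}E[\ddot x\,m_0(\lambda,f)].
\end{equation}
The hypothesis we propose to test is
\[
H_0:\quad\text{(\ref{CM}) holds for every bounded measurable }m_0 .
\]

To turn $H_0$ into a moment condition, fix functions $\phi_1,\phi_2,\dots$ of $\chi$ with $|\phi_k|\le1$, such that no nonzero finite signed measure integrates all of them to zero. Any list that includes the sines and cosines with rational frequencies will do. Fix weights $\omega_k>0$ that sum to one, and put
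\[
\pi_k(w)=E[\phi_k(\chi)\mid w],\qquad r_{k,it}=\phi_k(\chi_{it})-\pi_k(w_{it}),\qquad h_k(\lambda_i,f_t)=E(r_{k,it}\mid\mathbb D).
\]
For a bounded function $h$ and an independent copy $(\tilde\lambda,\tilde f)$ of $(\lambda,f)$, define the rectangle moment
\[
\Theta(h)=E[h(\lambda,f)h(\tilde\lambda,f)h(\lambda,\tilde f)h(\tilde\lambda,\tilde f)],
\]
and let $\theta=\sum_k\omega_k\Theta(h_k)$.

\begin{theorem}\label{T1}
Let Assumption \ref{A1} hold.
\begin{itemize}
\item[(i)] The following are equivalent: $H_0$; condition (\ref{CM}) for every product $m_0=\psi_1(\lambda)\psi_2(f)$ of bounded functions; independence of $x$ and $(\lambda,f)$ given $w$; and $\theta=0$.
\item[(ii)] Under $H_0$, $E[\ddot x\{m_0(\lambda,f)-g(w)+u\}\mid\mathbb D]=0$ for every square integrable $m_0$.
\item[(iii)] If $H_0$ fails, the square integrable $m_0$ that satisfy (\ref{CM}) form a proper closed subspace of $L^2$.
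\end{itemize}
\end{theorem}

By (ii), under $H_0$ the score of the partially linear regression has no factor component. This is what permits the rate $\sqrt{NT}$ although the regression errors are dependent in both dimensions. By (iii), when $H_0$ fails, (\ref{CM}) holds only for a nowhere dense set of functions $m_0$.

Still, a rejection of $H_0$ says that some $m_0$ violates (\ref{CM}), not that the actual one does. In particular, a regressor that is a function of $\lambda_i$ or $f_t$ alone is itself a possible confounder. It should be placed among the controls, and its own coefficient is not validated.

\subsection{What cannot be tested}

One might hope to avoid this strengthening and test (\ref{CM}) for the actual $m_0$. Consider the following family $\mathcal B$ of DGPs, all of which satisfy Assumption \ref{A1}. The $\lambda_i$ and $f_t$ are i.i.d.\ uniform on $[0,1]$, and $w_{it}$ is constant. Given $\mathbb D$, the pairs $(x_{it},y_{it})\in\{-1,1\}^2$ are independent, with
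\[
E(x_{it}\mid\mathbb D)=q(\lambda_i,f_t),\qquad E(y_{it}\mid x_{it},\mathbb D)=\beta x_{it}+m_0(\lambda_i,f_t).
\]
Here $q$ and $m_0$ are continuous, and $|\beta|$, $\|q\|_\infty$ and $\|m_0\|_\infty$ are less than $1/2$.

\begin{theorem}\label{T2}
Let $\mathcal T_n$ be tests, possibly randomized, based on samples of arbitrary sizes $(N_n,T_n)$. Suppose that $\limsup_nE\mathcal T_n\le\alpha$ at every DGP in $\mathcal B$ that satisfies (\ref{CM}). Then for every $\eta>0$ there is a DGP in $\mathcal B$, with polynomial $q$ and $m_0$, at which (\ref{CM}) fails, $\beta_w\ne\beta$, and $\limsup_nE\mathcal T_n\le\alpha+\eta$.
\end{theorem}

The undetected alternative is an ordinary interactive effects model, and it does not change with the sample size. Thus any test that detects all violations of (\ref{CM}) must over-reject at some DGPs that satisfy it. The theorem uses the absence of a smoothness restriction under the null. With enough smoothness, $\beta$ can be estimated by the methods cited in the Introduction and compared with $\beta_w$, but then the controls are not needed for identification.

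\section{Validation and Inference}\label{sec3}

\subsection{A Nonparametric Specification Test}

Set aside a fixed fraction of the units as a training sample. In this section, $N$ counts the remaining units. From the training sample compute, by any method, estimators $\widehat\pi_k$ with values in $[-1,1]$ for $k\le L$, where $L\to\infty$ as slowly as one wishes. Let $\widehat r_{k,it}=\phi_k(\chi_{it})-\widehat\pi_k(w_{it})$.

Let $S_1$ and $S_2$ contain the first and the last $\tau$ periods, where $T/3\le\tau\le T/2$. If the controls leave a factor structure in the residuals, two units that move together in $S_1$ will do so again in $S_2$. This suggests
\begin{equation}\label{stat}
H_{ij}=\sum_{k\le L}\omega_k\Big(\sum_{t\in S_1}\widehat r_{k,it}\widehat r_{k,jt}\Big)\Big(\sum_{t\in S_2}\widehat r_{k,it}\widehat r_{k,jt}\Big),\qquad
R_{NT}=\frac{\sum_{i<j}H_{ij}}{(\sum_{i<j}H_{ij}^2)^{1/2}}.
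\end{equation}
We reject when $R_{NT}$ exceeds the normal quantile $z_{1-\alpha}$.

Let $E_*$ denote expectation given the factors and the training sample. Let $H^0_{ij}$ be $H_{ij}$ with $r$ in place of $\widehat r$, and put
\[
\upsilon^2=E_*(H^0_{12})^2,\qquad \nu_k^2=\frac1T\sum_{t=1}^TE_*\{\widehat\pi_k(w_{1t})-\pi_k(w_{1t})\}^2,\qquad \nu^4=\sum_{k\le L}\omega_k\nu_k^4 .
\]
Finally, let $b(l)$ be the absolute regularity coefficient of $\{e_{1t}\}$. This is the total variation distance between the joint law of $\{e_{1t}\}_{t\le0}$ and $\{e_{1t}\}_{t\ge l}$ and the product of their laws.

\begin{assumption}\label{A2}
$\sum_l l\,b(l)<\infty$. Also, $N,T\to\infty$ with $T=O(N)$ and $(N+T^2)\,b(T-2\tau+1)\to0$.
\end{assumption}

\begin{assumption}\label{A3}
a) $\nu=o_p((NT)^{-1/4})$. b) $\Pr(\upsilon^2\ge c_0T^2)\to1$ for some $c_0>0$.
\end{assumption}

No mixing condition is placed on the factors. Assumption \ref{A3} is used only under $H_0$. Part a) is the fourth-root condition familiar from Chernozhukov et al.\ (2018), and cell means satisfy it when $w$ takes finitely many values. Part b) excludes a vanishing long-run variance, and it is automatic when the shocks are serially independent. Both claims are checked in the Appendix.

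\begin{theorem}\label{T3}
Under Assumptions \ref{A1}--\ref{A3} and $H_0$, $R_{NT}\overset{d}{\to}\mathcal N(0,1)$.
\end{theorem}

\begin{theorem}\label{T4}
Let Assumptions \ref{A1}--\ref{A2} hold.
\begin{itemize}
\item[(i)] At every DGP that violates $H_0$, if $\nu=o_p(1)$, then $\theta>0$ and $\Pr(R_{NT}\ge N\theta/24)\to1$.
\item[(ii)] Let the DGP vary with the sample size, with a common bound $b(\cdot)$ on the mixing coefficients. Suppose that the $f_t$ are i.i.d., $N\asymp T$ and $\nu=O_p((NT)^{-1/4})$. If $NT\sum_{k\le L}\omega_k\Theta(h_k)\to\infty$, then $R_{NT}\to\infty$ in probability.
\end{itemize}
\end{theorem}

By Theorem \ref{T1}, any violation of (\ref{CM}) is a violation of $H_0$. Hence the test has no blind spot.

\subsection{Inference after Validation}

For brevity, let $x$ be scalar with $|x|\le1$, take $\phi_1(\chi)=x$, and let $y_{it}$ be a bounded function of $(\lambda_i,f_t,e_{it})$. Let $g_T$ be the regression of $m_0(\lambda_1,f_t)$ on $w_{1t}$, given the factors, when $t$ is drawn uniformly from $\{1,\dots,T\}$. Let $\widehat g$ be a uniformly bounded estimator of $g_T$ from the training sample, with error $\nu_g$ defined like $\nu_k$. Set
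\[
\widehat\beta=\frac{\sum_{i,t}\widehat r_{1,it}\{y_{it}-\widehat g(w_{it})\}}{\sum_{i,t}\widehat r_{1,it}x_{it}},\qquad
\widehat U_i=\sum_t\widehat r_{1,it}\{y_{it}-x_{it}\widehat\beta-\widehat g(w_{it})\}.
\]
Let $I_{NT}$ be the interval $\widehat\beta\pm z_{1-\alpha/2}(\sum_i\widehat U_i^2)^{1/2}/|\sum_{i,t}\widehat r_{1,it}x_{it}|$. Write $U_i$ for $\widehat U_i$ with $r_1$ and $\beta$ in place of $\widehat r_1$ and $\widehat\beta$.

\begin{corollary}\label{C1}
Let Assumptions \ref{A1}--\ref{A2} hold, with $\nu=o_p(1)$. If $H_0$ is true, suppose also that Assumption \ref{A3} a) holds, $\nu_1\nu_g=o_p((NT)^{-1/2})$, and $\Pr(E_*U_1^2\ge c_0T)\to1$ for some $c_0>0$. Then, whether or not the controls are valid,
\[
\limsup\Pr(R_{NT}\le z_{1-\alpha}\text{ and }\beta\notin I_{NT})\le\alpha .
\]
Under $H_0$, the coverage of $I_{NT}$ tends to $1-\alpha$ and its length is $O_p((NT)^{-1/2})$.
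\end{corollary}

This guarantee holds at each fixed DGP. The next section determines what can be guaranteed uniformly.

\section{The detection boundary}\label{sec4}

\subsection{Modeling and main result}

For a scalar regressor, we measure a violation by
\[
\Delta=\sup_{|\psi_1|\le1,\ |\psi_2|\le1}E[\ddot x\,\psi_1(\lambda)\psi_2(f)].
\]
By (\ref{bias}), $\Delta/\Omega_x$ is the largest bias that one bounded interactive effect can cause. By Grothendieck's inequality (see Alon and Naor, 2006), allowing inner products of vectors of any dimension and of norm at most one multiplies this bias by less than $1.8$. Clearly $H_0$ implies $\Delta=0$.

We now replace the first-step conditions by primitive ones. Fix $s>0$ and $C_0\ge2$. The H\"older norm of order $s$ is the usual norm of $C^{k,s-k}$, with $k=\lceil s\rceil-1$.

\begin{assumption}\label{A4}
Assumption \ref{A1} a) holds with i.i.d.\ $f_t$ and i.i.d.\ $e_{it}$. Also, $|x|\le1$ and $w\in[0,1]^{d_w}$. Given $(\lambda,f)$, $w$ has a density bounded by $C_0$. Its marginal density $\rho$ is at least $1/C_0$. The functions $\rho$ and $\pi(w)=E(x\mid w)$ have H\"older norm of order $s$ at most $C_0$.
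\end{assumption}

Let $\mathcal P$ be the class of these laws. Nothing is required to be smooth in $\lambda$ or $f$, and the conditional density need not be smooth in $w$. Recall $\delta_{NT}$ from (\ref{rate}).

\begin{theorem}\label{T5}
Let $\alpha,\eta\in(0,1)$ and $N,T\ge3$.
\begin{itemize}
\item[(i)] Suppose that $1/C_0\le N/T\le C_0$. There is a constant $C$ such that the statistic $\widehat\Delta$ in (\ref{Dhat}) below satisfies
\[
\inf_{P\in\mathcal P}P(\Delta\le\widehat\Delta+C\delta_{NT})\ge1-\alpha,\qquad
\sup_{P\in\mathcal P:\,\Delta=0}P(\widehat\Delta>C\delta_{NT})\le\alpha .
\]
Hence the test that rejects when $\widehat\Delta>C\delta_{NT}$ has level $\alpha$, and it has power at least $1-\alpha$ whenever $\Delta>2C\delta_{NT}$.
\item[(ii)] There is a constant $c_1>0$ with the following property. Every test based on $\{\chi_{it}\}$ that has level $\alpha$ at all $P\in\mathcal P$ satisfying $H_0$ has power at most $\alpha+\eta$ at some $P\in\mathcal P$ with $\Delta\ge c_1\delta_{NT}$.
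\end{itemize}
The constants depend only on $\alpha$, $\eta$, $s$, $d_w$ and $C_0$.
\end{theorem}

Part (i) gives a uniformly valid upper confidence bound for the worst-case bias, available before any outcome is seen. Observing outcomes does not help in (ii), since $m_0$ may be zero. With $\phi_1(\chi)=x$ we have $\Theta(h_1)\ge\Delta^4$. So, under the conditions of Theorem \ref{T4}(ii), the simple statistic $R_{NT}$ already detects every $\Delta$ of larger order than $(NT)^{-1/4}$.

The second exponent in (\ref{rate}) comes from a random graph. Divide the support of $w$ into $K$ cubes. An observation is informative about this scale only if it shares its cube with another, which has probability about $NT/K$ when $K$ is large. Regard each such observation as an edge between its unit and its period. A factor structure leaves no trace on a set of edges without cycles, and cycles become unlikely once $K$ exceeds a large multiple of $(NT)^{3/2}$. On that scale, $\pi$ can still oscillate by $K^{-s/d_w}\asymp(NT)^{-3s/(2d_w)}$.

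\subsection{An optimal statistic}\label{sec42}

We may lower $s$ so that $a\equiv s/d_w\le1/6$. This leaves $\delta_{NT}$ unchanged and affects only the constant $C_0$. Take three $n\times n$ blocks $B_1,B_2,B_3$ of the panel with no units or periods in common, where $n=\lfloor\min(N,T)/3\rfloor$. Put $M=n^2$, index cells by $c=(i,t)$, and let $p_c$ be the density of $w_c$ given $\mathbb D$. Unless marked otherwise, norms and inner products of functions of $w$ are those of $L^2[0,1]^{d_w}$.

For $K$ a power of $2^{d_w}$, let $\Pi_K$ be the orthogonal projection on the functions that are polynomials of degree at most $\lceil s\rceil$ on each of $K$ equal cubes. Let $K_0<\dots<K_J$ be the consecutive powers of $2^{d_w}$, from the first that is at least $n^2$ to the first that is at least $n^3$. Set $D_0=\Pi_{K_0}$ and $D_j=\Pi_{K_j}-\Pi_{K_{j-1}}$. We use the same symbol for a projection and its kernel.

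\emph{Pilot estimators.} With $K\asymp M^{1/(2a+1)}$, estimate $\rho$ and $\pi\rho$ by $M^{-1}\sum_{c\in B_1}\Pi_K(w_c,\cdot)$ and $M^{-1}\sum_{c\in B_1}x_c\Pi_K(w_c,\cdot)$. Project these in $L^2$ on the H\"older balls that Assumption \ref{A4} implies for $\rho$ and $\pi\rho$, imposing also the lower bound on $\rho$. Call the results $\widetilde\rho$ and $\widetilde\pi\widetilde\rho$.

\emph{Corrections at each scale.} From the second block compute
\[
\widehat v_j=\frac1M\sum_{c\in B_2}z_cD_j(w_c,\cdot),\qquad z_c=\frac{x_c-\widetilde\pi(w_c)}{\widetilde\rho(w_c)},\qquad 0\le j\le J.
\]

\emph{Candidate confounders.} Let $\mathcal S$ be the set of rank-one arrays $\sigma$ on $B_3$ with entries $\pm1$, and put $p_\sigma=M^{-1}\sum_{c\in B_3}\sigma_cp_c$. The fine corrections $\widehat v_j$ are too noisy to be used with all of $\mathcal S$. However, the bias of a candidate at scale $j$ depends on it only through $D_jp_\sigma$, and few of these functions are far apart. We therefore estimate $Q_j(\sigma,\tilde\sigma)=\|D_j(p_\sigma-p_{\tilde\sigma})\|^2$ by
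\[
\widehat Q_j(\sigma,\tilde\sigma)=\frac4{M^2}\sum_{c,c'\in B_3}\iota_c(1-\iota_{c'})(\sigma_c-\tilde\sigma_c)(\sigma_{c'}-\tilde\sigma_{c'})D_j(w_c,w_{c'}),
\]
where the $\iota_c\in\{0,1\}$ are independent fair coins.

Let $\kappa_j=A(K_j/K_J)^{1/5}$ for a large constant $A\ge1$. For each $j\ge1$, build a net $\mathcal S_j$ by going through $\mathcal S$ in a fixed order. If some $\tilde\sigma$ already in $\mathcal S_j$ has $\widehat Q_j(\sigma,\tilde\sigma)\le2\kappa_j^2$, let $\sigma^{(j)}$ be the first such $\tilde\sigma$. Otherwise add $\sigma$ to $\mathcal S_j$ and let $\sigma^{(j)}=\sigma$. Put $\mathcal S_0=\mathcal S$ and $\sigma^{(0)}=\sigma$. The statistic is
\begin{equation}\label{Dhat}
\widehat\Delta=\max_{\sigma\in\mathcal S}\widehat\Delta(\sigma),\qquad
\widehat\Delta(\sigma)=\frac1M\sum_{c\in B_3}\Big[\sigma_c\{x_c-\widetilde\pi(w_c)\}-\sum_{j=0}^J\sigma_c^{(j)}\widehat v_j(w_c)\Big].
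\end{equation}
This construction takes exponential time and uses $s$ and $C_0$. Its role is to locate the statistical limit, while $R_{NT}$ is the statistic intended for applications.

\section{Conclusion}\label{sec5}

The identifying condition of the control variable approach cannot be fully tested for one unknown factor structure, but it can be fully tested for all factor structures at once. A statistic with normal critical values detects every violation. In balanced panels, the smallest detectable worst-case bias is of order $(NT)^{-\min\{1/4,\,3s/(2d_w)\}}$.

Some questions remain open. The upper bound in Theorem \ref{T5} requires independence over time, comparable $N$ and $T$, and controls with idiosyncratic variation. We do not know whether a polynomial-time test attains it for every $s$. Theorems \ref{T3} and \ref{T4} allow time-invariant and common controls, but sample averages of the regressors are generated controls and fall outside Assumption \ref{A1}. We have also not studied the finite sample accuracy of the normal approximation.

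\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Alon, N. and A. Naor (2006). Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM Journal on Computing} 35, 787--803.
\item Armstrong, T. B., M. Weidner and A. Zeleneev (2023). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.
\item Bai, J. (2009). Panel data models with interactive fixed effects. \emph{Econometrica} 77, 1229--1279.
\item Beyhum, J. and M. Mugnier (2025). Inference after discretizing time-varying unobserved heterogeneity. arXiv:2412.07352.
\item Breusch, T. S. and A. R. Pagan (1980). The Lagrange multiplier test and its applications to model specification in econometrics. \emph{Review of Economic Studies} 47, 239--253.
\item Cai, T. T. and Z. Ma (2013). Optimal hypothesis testing for high dimensional covariance matrices. \emph{Bernoulli} 19, 2359--2388.
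\item Chen, J., J. Gao and D. Li (2012). A new diagnostic test for cross-section uncorrelatedness in nonparametric panel data models. \emph{Econometric Theory} 28, 1144--1163.
\item Chen, S. X., L.-X. Zhang and P.-S. Zhong (2010). Tests for high-dimensional covariance matrices. \emph{Journal of the American Statistical Association} 105, 810--819.
\item Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21, C1--C68.
\item Chung, F. R. K., R. L. Graham and R. M. Wilson (1989). Quasi-random graphs. \emph{Combinatorica} 9, 345--362.
\item Dembo, A. and Y. Peres (1994). A topological criterion for hypothesis testing. \emph{Annals of Statistics} 22, 106--117.
\item Freeman, H. and D. Kristensen (2026). Inference on linear regressions with two-way unobserved heterogeneity. arXiv:2605.06491.
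\item Freeman, H. and M. Weidner (2023). Linear panel regressions with two-way unobserved heterogeneity. \emph{Journal of Econometrics} 237, 105498.
\item Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{Journal of Multivariate Analysis} 14, 1--16.
\item Hausman, J. A. (1978). Specification tests in econometrics. \emph{Econometrica} 46, 1251--1271.
\item Kapetanios, G., L. Serlenga and Y. Shin (2024). An LM test for the conditional independence between regressors and factor loadings in panel data models with interactive effects. \emph{Journal of Business and Economic Statistics} 42.
\item Karlsson, R. and J. Krijthe (2023). Detecting hidden confounding in observational data using multiple environments. \emph{Advances in Neural Information Processing Systems} 36.
\item Ledoux, M. and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.
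\item Lov\'asz, L. (2012). \emph{Large Networks and Graph Limits}. American Mathematical Society.
\item Mundlak, Y. (1978). On the pooling of time series and cross section data. \emph{Econometrica} 46, 69--85.
\item Neykov, M., S. Balakrishnan and L. Wasserman (2021). Minimax optimal conditional independence testing. \emph{Annals of Statistics} 49, 2151--2177.
\item Pesaran, M. H. (2006). Estimation and inference in large heterogeneous panels with a multifactor error structure. \emph{Econometrica} 74, 967--1012.
\item Rio, E. (2017). \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer.
\item Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.
\item Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3, 1305--1321.
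\item Rodriguez-Poo, J. M., A. Soberon and S. Sperlich (2025). Inference on panel data models with a generalized factor structure. arXiv:2506.10690.
\item Shah, R. D. and J. Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Annals of Statistics} 48, 1514--1538.
\item Zheng, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. \emph{Journal of Econometrics} 75, 263--289.
\end{list}}

\section*{Appendix A: Proofs of Results}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Throughout, $C$ is a constant that does not depend on the sample size and may change from line to line.

\medskip\noindent
\textbf{Proof of Theorem \ref{T1}:} For square integrable $m=m(\lambda,f)$, iterated expectations give
\[
E(h_km)=E(r_km)=E[\phi_k(\chi)\{E(m\mid\chi)-E(m\mid w)\}].
\]
By the choice of the $\phi_k$, the function $m$ satisfies (\ref{CM}) if and only if it is orthogonal to every $h_k$. Bounded products span a dense subspace of $L^2$. Hence each of the first two statements in (i) is equivalent to $h_k=0$ for all $k$, and (iii) follows as well.

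The number $\Theta(h)$ is the sum of the fourth powers of the singular values of the integral operator with kernel $h$. It is therefore nonnegative, and it vanishes only if $h=0$. The equivalence of $H_0$ and conditional independence is a standard characterization of the latter. Finally, conditional independence gives $E(\ddot x\mid w,\mathbb D)=0$, which with Assumption \ref{A1} b) proves (ii). \hfill$\square$

\medskip\noindent
\textbf{Proof of Theorem \ref{T2}:} In $\mathcal B$, the conditional probability of a cell value $(x,y)$ is
\[
\tfrac14(1+xq)\{1+y(\beta x+m_0)\}=\tfrac14(1+xG_1+yG_2+xyG_3),
\]
where $(G_1,G_2,G_3)=(q,\ \beta q+m_0,\ \beta+qm_0)$. Let $\|G\|_\square=\sup_{|\psi_1|,|\psi_2|\le1}|E[G(\lambda,f)\psi_1(\lambda)\psi_2(f)]|$.

The probability of a sample is the expectation of a product of $NT$ such factors. Fix all latent variables except $(\lambda_i,f_t)$. The factors other than the $(i,t)$ one then multiply to a function of $\lambda_i$ times a function of $f_t$, each bounded by one. Replacing one factor at a time shows that, for each $n$, $E\mathcal T_n$ is continuous in $(G_1,G_2,G_3)$ for the norm $\|\cdot\|_\square$. This is the counting lemma of graph limit theory (Lov\'asz, 2012).

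Since $x$ is binary, (\ref{CM}) is equivalent to $\Cov(q,m_0)=0$. Set $\beta=0$, and let $\mathcal Z$ be the set of continuous pairs $(q,m)$ with
\[
\Cov(q,m)=0,\qquad \Var(q)>0,\qquad \|q\|_\infty<1/2,\qquad\|m\|_\infty<1/2 .
\]
In the uniform norm, $\mathcal Z$ is a nonempty open subset of a complete metric space. It is covered by the relatively closed sets
\[
\mathcal Z_l=\{(q,m)\in\mathcal Z:E\mathcal T_n\le\alpha+\eta\text{ for all }n\ge l\}.
\]
By Baire's theorem, some $\mathcal Z_l$ has nonempty interior in $\mathcal Z$. This interior contains a polynomial pair $(q,m)$. Indeed, one can approximate both functions by polynomials and then subtract a small multiple of the first from the second to restore zero covariance.

Let $\zeta_K(\lambda,f)=\cos(K\lambda f)$. Plancherel's theorem gives $\|\zeta_K\|_\square\le CK^{-1/2}$. As monomials are products, $\|G\zeta_K\|_\square\to0$ for every polynomial $G$. Also, $\zeta_K^2=(1+\zeta_{2K})/2$. For small $\gamma>0$ define
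\[
q_K=q+\gamma\zeta_K,\qquad m_K=m+\gamma(1-q^2)\zeta_K-c_Kq,
\]
where $c_K$ solves $\Cov(q_K,m_K)=0$. The solution exists for large $K$, and
\[
c_K\to c_\infty=\frac{\gamma^2E(1-q^2)}{2\Var(q)}.
\]
Hence, for a small fixed $\gamma$, we have $(q_K,m_K)\in\mathcal Z_l$ for all large $K$. In the norm $\|\cdot\|_\square$,
\[
(q_K,\ m_K,\ q_Km_K)\to\big(q,\ m-c_\infty q,\ q(m-c_\infty q)+\tfrac12\gamma^2(1-q^2)\big).
\]
The limit is the triple $(G_1,G_2,G_3)$ of the DGP with the same $q$, slope $\beta^\dagger=\gamma^2/2$, and $m_0=m-(c_\infty+\beta^\dagger)q$. This DGP belongs to $\mathcal B$ when $\gamma$ is small. By continuity, it has $E\mathcal T_n\le\alpha+\eta$ for all $n\ge l$. Finally, $\Cov(q,m_0)=-(c_\infty+\beta^\dagger)\Var(q)\ne0$. So (\ref{CM}) fails, and $\beta_w\ne\beta^\dagger$ by (\ref{bias}). \hfill$\square$

\medskip\noindent
\textbf{Proof of Theorem \ref{T3}:} We use two standard bounds for uniformly bounded, centered sequences whose mixing coefficients satisfy $\sum_l l\,b(l)<\infty$ (Rio, 2017, Chapters 1--2). Their covariance matrices have operator norm at most $C$, and a sum of $T$ terms has fourth moment at most $CT^2$.

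\emph{Step 1: bounds that do not use $H_0$.} For each unit outside the training sample, make the shocks in $S_1$ independent of those in $S_2$, keeping the law of each block. This changes the law of the data by $o(1)$ in total variation and changes $\upsilon^2$ by $o(T^2)$, by Assumption \ref{A2} and $|H^0_{12}|\le16\tau^2$. We work under the modified law here and in the next proof. Under $E_*$ the units are i.i.d.

Let $Z_i$ be the vector with entries $\omega_k^{1/2}\widehat r_{k,it}\widehat r_{k,it'}$, for $k\le L$, $t\in S_1$ and $t'\in S_2$. Define $Z_i^0$ in the same way from $r$. Then $H_{ij}=Z_i'Z_j$ and $H^0_{ij}=Z_i^{0\prime}Z_j^0$. With $\Sigma=E_*Z_1^0Z_1^{0\prime}$, we have $\upsilon^2=\tr\Sigma^2$, so $\|\Sigma\|_{op}\le\upsilon$. Since $|r|,|\widehat r|\le2$,
\[
\Lambda\equiv E_*\|Z_1-Z_1^0\|^2\le CT^2\sum_{k\le L}\omega_k\nu_k^2\le CT^2\nu^2 .
\]
Expanding $H_{12}-H^0_{12}$ into three inner products gives
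\begin{equation}\label{a1}
E_*(H_{12}-H_{12}^0)^2\le6\upsilon\Lambda+3\Lambda^2 .
\end{equation}
Put $\mu=E_*Z_1$ and $\bar\upsilon^2=E_*H_{12}^2$. The same operator norm bound gives $E_*(Z_1'\mu)^2\le\bar\upsilon\|\mu\|^2$. Let $\bar d_{k,t}=E_*[\pi_k(w_{1t})-\widehat\pi_k(w_{1t})\mid\lambda_1]$, so that $\sum_tE_*\bar d_{k,t}^{\,2}\le T\nu_k^2$. The two blocks are independent given $\lambda_1$, and therefore
\begin{equation}\label{a2}
\mu_{k,tt'}=\omega_k^{1/2}E_*\big[\{h_k(\lambda_1,f_t)+\bar d_{k,t}\}\{h_k(\lambda_1,f_{t'})+\bar d_{k,t'}\}\big].
\end{equation}
For any symmetric kernel $W_{ij}$ of two units, Hoeffding's variance formula gives
\begin{equation}\label{a3}
\Var_*\Big(\sum_{i<j}W_{ij}\Big)\le N^3E_*\{E_*(W_{12}\mid\text{unit }1)\}^2+N^2E_*W_{12}^2 .
\end{equation}
Lastly, for a fixed DGP and bounded $h$, the mean ergodic theorem yields
\begin{equation}\label{a4}
E_*\prod_{m=1}^2\Big\{\frac1\tau\sum_{t\in S_m}h(\lambda_1,f_t)h(\lambda_2,f_t)\Big\}\overset{p}{\to}\Theta(h).
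\end{equation}

\emph{Step 2: the infeasible statistic.} Under $H_0$, every $r_{k,it}$ is centered given $\mathbb D$. Thus $E_*Z_1^0=0$ and the kernel $H^0$ is degenerate. Given $\mathbb D$, the covariance matrix of $(r_{k,1t}r_{k,1t'})_{t,t'}$ is the Kronecker product of two matrices of bounded operator norm. The Cauchy--Schwarz inequality over $k$ then gives $\|\Sigma\|_{op}\le C$. Jensen's inequality over $k$, the conditional independence of the blocks and the fourth moment bound give $E_*(H^0_{12})^4\le CT^4$.

Theorem 1 of Hall (1984), applied to this inner product kernel, states that $\sum_{i<j}H^0_{ij}/(N\upsilon/\sqrt2)$ is asymptotically standard normal if
\[
\{\tr\Sigma^4+N^{-1}E_*(H^0_{12})^4\}/\upsilon^4\to0 .
\]
Since $\tr\Sigma^4\le C\upsilon^2$, Assumption \ref{A3} b) makes this ratio $O_p(T^{-2}+N^{-1})$. We apply the theorem conditionally, along subsequences on which the ratio tends to zero almost surely, and obtain the unconditional limit. By (\ref{a3}), we also have $\sum_{i<j}(H_{ij}^0)^2/(N^2\upsilon^2/2)\overset{p}{\to}1$.

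\emph{Step 3: the estimated residuals.} We have $\upsilon\le CT$, and $\Lambda=o_p(T)$ because $T=O(N)$. So (\ref{a1}) is $o_p(T^2)$ and $\bar\upsilon=O_p(T)$. With $h_k=0$, (\ref{a2}) gives $\|\mu\|^2\le T^2\nu^4=o_p(T/N)$.

The sum $\sum_{i<j}(H_{ij}-H^0_{ij})$ therefore has conditional mean $\binom N2\|\mu\|^2=o_p(NT)$. By (\ref{a3}), its conditional variance is at most $N^3\bar\upsilon\|\mu\|^2+o_p(N^2T^2)=o_p(N^2T^2)$. Moreover, $\sum_{i<j}(H_{ij}-H^0_{ij})^2=o_p(N^2T^2)$. Slutsky's theorem completes the proof. \hfill$\square$

\medskip\noindent
\textbf{The two claims on Assumption \ref{A3}:} Let $H_0$ hold. If $w$ takes finitely many values, the variables $r_{k,it}1\{w_{it}=w\}$ are centered given $\mathbb D$. Their sum over the training sample has fourth moment at most $C(NT)^2$, uniformly in $k$. The cell frequencies converge to positive limits, so cell means give $\nu=O_p((NT)^{-1/2})$.

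If the shocks are serially independent, put $c_{kl}=E(r_kr_l\mid\lambda,f)$. By (\ref{a4}) and dominated convergence, $\upsilon^2/\tau^2\overset{p}{\to}\sum_{k,l}\omega_k\omega_l\Theta(c_{kl})$. This limit is positive unless every $r_k$ vanishes. In that case $E[\ddot x\phi_k(\chi)]=0$ for all $k$, so $\ddot x=0$, contrary to Assumption \ref{A1}. \hfill$\square$

\medskip\noindent
\textbf{Proof of Theorem \ref{T4}:} Let $\mu^0=E_*Z_1^0$ and $G_k(f,\tilde f)=\int h_k(\lambda,f)h_k(\lambda,\tilde f)\,dP_\lambda$. Then
\[
\|\mu^0\|^2=\sum_{t\in S_1}\sum_{t'\in S_2}\Psi(f_t,f_{t'}),\qquad \Psi=\sum_{k\le L}\omega_kG_k^2 .
\]

(i) By (\ref{a4}) and dominated convergence, $\|\mu^0\|^2/\tau^2\overset{p}{\to}\theta$, which is positive by Theorem \ref{T1}. Also $\|\mu-\mu^0\|^2\le\Lambda=o_p(T^2)$. Since $|H_{ij}|\le16\tau^2$, (\ref{a3}) shows that the average of the $H_{ij}/\tau^2$ converges in probability to $\theta$. Hence $R_{NT}\ge\binom N2^{1/2}\{\theta+o_p(1)\}/16$, and $16\sqrt2<24$.

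(ii) Put $\theta_L=\sum_{k\le L}\omega_k\Theta(h_k)$ and $\Gamma=T^2\theta_L\to\infty$. We have $E\Psi=\theta_L$ and $0\le\Psi\le16$. For every $f$,
\[
E\,\Psi(f,\tilde f)\le4\sum_{k\le L}\omega_k\|h_k\|_{op}^2\le4\theta_L^{1/2}.
\]
The two-sample U-statistic $\|\mu^0\|^2$ thus has mean $\tau^2\theta_L$ and variance at most $8\tau^3\theta_L^{3/2}+16\tau^2\theta_L=o(\Gamma^2)$.

Let $\mathbf G_k$ be the $T\times T$ Gram matrix with entries $G_k(f_t,f_{t'})$. Its diagonal entries are at most 4, and its off-diagonal part has expected squared Frobenius norm at most $T^2\Theta(h_k)$. Hence $\sum_{k\le L}\omega_k\|\mathbf G_k\|_{op}^2=O_p(\Gamma)$. Expanding (\ref{a2}) and using $T\nu^2=O_p(1)$, we obtain
\[
\|\mu-\mu^0\|^2\le C\sum_{k\le L}\omega_k\big(\|\mathbf G_k\|_{op}T\nu_k^2+T^2\nu_k^4\big)=O_p(\Gamma^{1/2}).
\]
Therefore $\|\mu\|^2=\tau^2\theta_L\{1+o_p(1)\}$.

Given $(\lambda_1,\lambda_2)$, the sequence $r_{k,1t}r_{k,2t}$ is bounded and mixing. Its conditional mean is bounded by 4 and has second moment $\Theta(h_k)$. It follows that $E(\sum_{t\in S_m}r_{k,1t}r_{k,2t})^4\le C\{T^2+T^4\Theta(h_k)\}$, and so $E\upsilon^2\le CT^2\Gamma$. Since $\Lambda=O_p(T)$, (\ref{a1}) gives $\bar\upsilon=O_p(T\Gamma^{1/2})$.

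The numerator of $R_{NT}$ has conditional mean $\binom N2\|\mu\|^2$, which is of exact order $N^2\Gamma$. By (\ref{a3}), its conditional variance is $O_p(N^4\Gamma^{3/2})$. The denominator is $O_p(N^2\Gamma^{1/2})$. Thus $R_{NT}\to\infty$ in probability. \hfill$\square$

\medskip\noindent
\textbf{Proof of Corollary \ref{C1}:} If $H_0$ fails, apply Theorem \ref{T4}(i). Suppose that $H_0$ holds. The summands of $U_i$ are bounded, mixing and centered given $\mathbb D$ and the training sample. So $E_*U_1^4\le CT^2$, and Lyapunov's theorem gives $\sum_iU_i/(\sum_iU_i^2)^{1/2}\overset{d}{\to}\mathcal N(0,1)$, with $\sum_iU_i^2$ of exact order $NT$.

Replacing $r_1$ by $\widehat r_1$ adds to $U_i$ the term
\[
V_i=\sum_t(\pi_1-\widehat\pi_1)(w_{it})\{m_0(\lambda_i,f_t)-\widehat g(w_{it})+u_{it}\}.
\]
By the definition of $g_T$, $|E_*V_1|\le T\nu_1\nu_g$. Also $E_*V_1^2\le CT^2\nu_1^2=o_p(T)$. Hence $\sum_iV_i=o_p(\sqrt{NT})$ and $\sum_iV_i^2=o_p(NT)$. By the conditional law of large numbers and ergodicity, $(NT)^{-1}\sum_{i,t}\widehat r_{1,it}x_{it}\overset{p}{\to}\Omega_x$. Thus
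\[
\widehat\beta-\beta=\frac{\sum_i(U_i+V_i)}{\sum_{i,t}\widehat r_{1,it}x_{it}}=O_p((NT)^{-1/2}),
\]
and $\sum_i(\widehat U_i-U_i)^2\le2\sum_iV_i^2+O_p(T)=o_p(NT)$. The claims follow. \hfill$\square$

\medskip\noindent
\textbf{Proof of Theorem \ref{T5}(i):} Use the notation of Section \ref{sec42}, and put $\delta=n^{-3a}$. Then $\delta\asymp\delta_{NT}$ and $\delta\ge n^{-1/2}$.

The $D_j$ are mutually orthogonal projections, with $|D_j(w,\tilde w)|\le CK_j$ and $\int|D_j(w,\tilde w)|\,d\tilde w\le C$. A function $v$ of bounded H\"older norm satisfies $\|v-\Pi_Kv\|\le CK^{-a}$, and hence $\|D_jv\|\le CK_j^{-a}$ for $j\ge1$.

We use two further inequalities. First, each cell of a block shares a unit or a period with fewer than $2n$ cells. Hence
\begin{equation}\label{a5}
\Var\Big\{\frac1M\sum_{(i,t)\in B_m}G(\lambda_i,f_t)\Big\}\le\frac{2EG^2}{n}.
\end{equation}
Second, let the $X_c$ be independent, and let $\mathcal G$ be a finite family of arrays of functions $(G_c)_c$ with $|G_c|\le\bar G_c$. Symmetrization, followed by the sub-Gaussian maximal inequality conditionally on the $X_c$, gives
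\begin{equation}\label{a6}
E\max_{\mathcal G}\Big|\frac1M\sum_c\{G_c(X_c)-EG_c(X_c)\}\Big|^2\le\frac{C\log(2|\mathcal G|)}{M^2}\sum_cE\bar G_c^2(X_c).
\end{equation}
For bounded arrays indexed by $\mathcal S$ or $\mathcal S^2$, the right side is at most $C/n$. We shall also use the envelope $F_j(w)=M^{-1}\sum_{c\in B_3}|D_j(w_c,w)|$. Given $\mathbb D$, it has mean at most $C$ and variance at most $CK_j/M$ at each $w$. Since $K_j\ge M$,
\begin{equation}\label{a7}
E\|F_j\|^2\le CK_j/M .
\end{equation}

\emph{Step 1: the pilots and the corrections.} The projection estimators from $B_1$ have squared bias at most $CK^{-2a}$ and integrated variance at most $CK/M$ given $\mathbb D$. By (\ref{a5}), their conditional means contribute a further $C/n$. Projection on a closed convex set that contains the target cannot increase the error. As $4a/(2a+1)\ge3a$,
\[
E\|\widetilde\rho-\rho\|^2+E\|\widetilde\pi-\pi\|^2\le C(n^{-4a/(2a+1)}+n^{-1})\le C\delta .
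\]
The function $v=(\pi-\widetilde\pi)\rho/\widetilde\rho$ has H\"older norm at most $C$, and $\pi-\widetilde\pi-v=(\pi-\widetilde\pi)(\widetilde\rho-\rho)/\widetilde\rho$.

Given the data in $B_1$ and $\mathbb D$, the mean of $\widehat v_j$ is $D_j\bar v$, where
\[
\bar v(w)=\frac1M\sum_{c\in B_2}\frac{E(x_c\mid w_c=w,\mathbb D)-\widetilde\pi(w)}{\widetilde\rho(w)}\,p_c(w).
\]
Given only the data in $B_1$, each summand is bounded and has mean $v(w)$. The Cauchy--Schwarz inequality and (\ref{a5}) now give
\begin{equation}\label{a8}
E\|\pi-\widetilde\pi-v\|_{L^1}\le C\delta,\qquad E\|\bar v-v\|^2\le C/n .
\end{equation}

\emph{Step 2: the estimated distances.} We claim that
\begin{equation}\label{a9}
E\max_{\sigma,\tilde\sigma}|\widehat Q_j(\sigma,\tilde\sigma)-Q_j(\sigma,\tilde\sigma)|\le C(K_j/n^3)^{1/2}.
\end{equation}
For $m=0,1$, put $p^{[m]}=2M^{-1}\sum_{c:\,\iota_c=m}(\sigma_c-\tilde\sigma_c)p_c$. These functions, and their images under $D_j$, are uniformly bounded. We apply (\ref{a6}) three times, each time uniformly over $\mathcal S^2$.

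First condition on $\mathbb D$, the coins and the cells with $\iota_c=1$. Then $\widehat Q_j$ is an average of independent terms indexed by $c'$. Their envelope is $16M^{-1}\sum_{c:\,\iota_c=1}|D_j(w_c,\cdot)|\le16F_j$. By (\ref{a6}) and (\ref{a7}), $\widehat Q_j$ differs from its conditional mean
\[
\frac2M\sum_{c:\,\iota_c=1}(\sigma_c-\tilde\sigma_c)(D_jp^{[0]})(w_c)
\]
by at most $C(nK_j)^{1/2}/M=C(K_j/n^3)^{1/2}$ in expected maximum.

Next condition only on $\mathbb D$ and the coins. The last display differs from $\langle D_jp^{[0]},p^{[1]}\rangle$ by at most $Cn^{-1/2}$ in the same sense.

Finally, apply (\ref{a6}) to the coins at each $w$ and integrate over $w$. This gives $E\max\|p^{[m]}-(p_\sigma-p_{\tilde\sigma})\|^2\le C/n$. Since $1/n\le K_j/n^3$, (\ref{a9}) follows.

\emph{Step 3: the nets are small.} Let $\mathcal E$ be the event that $\max|\widehat Q_j-Q_j|\le\kappa_j^2$ for all $1\le j\le J$. By (\ref{a9}) and Markov's inequality,
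\[
\Pr(\mathcal E^c)\le CA^{-2}\sum_j(K_j/K_J)^{1/10}\le CA^{-2}.
\]
Choose $A$ so that this is at most $\alpha/3$. On $\mathcal E$ we have $Q_j(\sigma,\sigma^{(j)})\le3\kappa_j^2$ for all $\sigma$, while distinct members of $\mathcal S_j$ have $Q_j>\kappa_j^2$.

Sudakov's inequality (Ledoux and Talagrand, 1991, Chapter 3) states that a finite $\kappa$-separated set $\mathcal V$ in a Euclidean space satisfies $\kappa(\log|\mathcal V|)^{1/2}\le CE\max_{v\in\mathcal V}\langle\mathsf g,v\rangle$. Here $\mathsf g$ is standard Gaussian and $C$ is universal. In the range of $D_j$,
\[
E_{\mathsf g}\max_{\sigma\in\mathcal S}\langle\mathsf g,D_jp_\sigma\rangle\le\frac1M\sum_{c\in B_3}E_{\mathsf g}|\langle\mathsf g,D_jp_c\rangle|\le\max_c\|p_c\|\le C .
\]
Hence, on $\mathcal E$,
\begin{equation}\label{a10}
\log(2|\mathcal S_j|)\le C(1+\kappa_j^{-2})\le C(K_J/K_j)^{2/5},\qquad 1\le j\le J.
\end{equation}

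\emph{Step 4: the error of $\widehat\Delta(\sigma)$.} Let $h(\lambda,f)=E(\ddot x\mid\lambda,f)$ and $\Delta(\sigma)=M^{-1}\sum_{(i,t)\in B_3}\sigma_{it}h(\lambda_i,f_t)$. We make four replacements in (\ref{Dhat}). The cost of a replacement means the expectation, on $\mathcal E$, of the largest absolute change over $\sigma\in\mathcal S$.

(a) Given $B_1$ and $\mathbb D$, replace $M^{-1}\sum_c\sigma_c\{x_c-\widetilde\pi(w_c)\}$ by its mean $\Delta(\sigma)+\langle\pi-\widetilde\pi,p_\sigma\rangle$. By (\ref{a6}), this costs $Cn^{-1/2}$. Then replace $\pi-\widetilde\pi$ by $\Pi_{K_J}\bar v=\sum_jD_j\bar v$. Since $|p_\sigma|\le C$, (\ref{a8}) and $\|v-\Pi_{K_J}v\|\le C\delta$ show that this costs $C\delta$.

(b) Replace each $\widehat v_j$ by $D_j\bar v$. Condition on $B_1$, $B_3$, the coins and $\mathbb D$, which fixes $\mathcal E$ and the nets. For $\sigma\in\mathcal S_j$,
\[
\frac1M\sum_{c\in B_3}\sigma_c\widehat v_j(w_c)=\frac1M\sum_{c'\in B_2}z_{c'}\Big\{\frac1M\sum_{c\in B_3}\sigma_cD_j(w_c,w_{c'})\Big\}.
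\]
This is an average of independent terms with envelope $CF_j$. By (\ref{a6}) and (\ref{a7}), the cost for $j=0$ is at most $C(nK_0)^{1/2}/M\le Cn^{-1/2}$. By (\ref{a10}), the other scales together cost at most
\[
C\sum_{j\ge1}\Big(\frac{K_J}{K_j}\Big)^{1/5}\frac{K_j^{1/2}}{M}\le Cn^{-1/2}\sum_{j\ge1}\Big(\frac{K_j}{K_J}\Big)^{3/10}\le Cn^{-1/2}.
\]

(c) Replace $M^{-1}\sum_c\sigma_c^{(j)}(D_j\bar v)(w_c)$ by $\langle D_j\bar v,p_{\sigma^{(j)}}\rangle$. Apply (\ref{a6}) over all of $\mathcal S$, given $B_1$ and $\mathbb D$, so that the dependence of the nets on $B_3$ does not matter. Since $J\le C\log(2n)$, the cost is at most
\[
Cn^{-1/2}\sum_jE\|D_j\bar v\|\le Cn^{-1/2}\{1+(J+1)E\|\bar v-v\|\}\le Cn^{-1/2}.
\]

(d) Replace $p_{\sigma^{(j)}}$ by $p_\sigma$ for $j\ge1$. On $\mathcal E$, the change at scale $j$ is at most $\sqrt3\,\kappa_j\|D_j\bar v\|$. Because $a<1/5$, the cost is at most
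\[
C\sum_{j\ge1}(K_j/K_J)^{1/5}(K_j^{-a}+n^{-1/2})\le C(K_J^{-a}+n^{-1/2})\le C\delta .
\]

After these replacements the two sums $\sum_j\langle D_j\bar v,p_\sigma\rangle$ cancel, and only $\Delta(\sigma)$ remains. By Markov's inequality, $\max_\sigma|\widehat\Delta(\sigma)-\Delta(\sigma)|\le C\delta$ with probability at least $1-2\alpha/3$.

\emph{Step 5: conclusion.} If $\Delta=0$, then $h=0$ almost surely and every $\Delta(\sigma)$ vanishes. This proves the second inequality of the theorem.

For the first, choose $\psi_1$ and $\psi_2$ with values $\pm1$ such that $E(h\psi_1\psi_2)\ge\Delta-\delta$. This is possible because, for either function fixed, the best choice of the other is a sign. The array $\sigma_{it}=\psi_1(\lambda_i)\psi_2(f_t)$ belongs to $\mathcal S$. By (\ref{a5}) and Chebyshev's inequality, it satisfies $\Delta(\sigma)\ge\Delta-C\delta$ with probability at least $1-\alpha/3$. Together with Step 4, this gives $\widehat\Delta\ge\Delta-C\delta$ with probability at least $1-\alpha$. \hfill$\square$

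\medskip\noindent
\textbf{Proof of Theorem \ref{T5}(ii):} Here $s$ has its original value and $M=NT$. For each of the two exponents, we construct a mixture of null laws and a mixture of alternatives whose samples are within $\eta$ in total variation. In both constructions the $\lambda_i$ and $f_t$ are independent random signs, and $x_{it}\in\{-1,1\}$.

\emph{The exponent $1/4$.} Let $w_{it}$ be uniform and independent of everything else, and let $E(x_{it}\mid\mathbb D)=\gamma\lambda_if_t$. Then $\pi=0$ and $\Delta=\gamma$, and $H_0$ holds when $\gamma=0$. Let $X$ and $Y$ be independent sums of $N$ and $T$ random signs. For $\gamma^4M<1$, the second moment of the likelihood ratio with respect to $\gamma=0$ is
\[
E\prod_{i,t}(1+\gamma^2\lambda_i\tilde\lambda_if_t\tilde f_t)\le Ee^{\gamma^2XY}\le Ee^{\gamma^4NY^2/2}\le(1-\gamma^4M)^{-1/2}.
\]
The total variation distance is therefore at most $\eta$ when $\gamma$ is a small multiple of $M^{-1/4}$.

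\emph{The exponent $3s/(2d_w)$.} Let $A_1>16$ be a large constant. Divide $[0,1]^{d_w}$ into $K$ equal cubes, where $A_1M^{3/2}\le K\le2^{d_w}A_1M^{3/2}$. Let $\varphi\ne0$ be an infinitely differentiable function supported inside the unit cube, with $|\varphi|\le1$ and $\int\varphi=0$. Let $\varphi_k$ be its copy on cube $k$, with rescaled argument and the same height. For $\xi\in\{-1,1\}^K$ put $\Phi_\xi=\sum_k\xi_k\varphi_k$. Take $\gamma\le1/2$ to be a multiple of $K^{-s/d_w}$ small enough that every $\gamma\Phi_\xi$ has H\"older norm at most $C_0$.

For $\vartheta\in\{0,1/2\}$, let the cells be independent given $\mathbb D$, with density
\[
1+(\vartheta\lambda_if_t+\gamma x)\Phi_\xi(w)
\]
relative to the uniform law on $\{-1,1\}\times[0,1]^{d_w}$. The conditional density of $w$ is at most $3/2$, its marginal density is one, and $\pi=\gamma\Phi_\xi$. So these laws belong to $\mathcal P$. They satisfy $H_0$ when $\vartheta=0$. Moreover,
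\[
E(\ddot x\mid\lambda,f)=-\vartheta\gamma\lambda f\int\varphi^2 .
\]
Thus $\Delta$ is of order $M^{-3s/(2d_w)}$ when $\vartheta=1/2$.

Draw $\xi$ uniformly, and write $\sigma_c=\lambda_if_t$ for $c=(i,t)$. The density of the sample is
\[
\ell_\vartheta=E_{\lambda,f}\prod_{k=1}^KE_{\xi_k}\prod_{c:\,w_c\in\text{cube }k}\{1+\xi_k(\vartheta\sigma_c+\gamma x_c)\varphi_k(w_c)\}.
\]
Call a cell \emph{matched} if it shares its cube with another cell. A cube with one observation contributes the factor one, so only matched cells enter $\ell_\vartheta$. View them as edges of the bipartite graph on units and periods.

If these edges form a forest, their signs $\sigma_c$ are independent and uniform, as one sees by removing leaves one at a time. The product is affine in each $\sigma_c$, so averaging over the signs removes $\vartheta$. Hence $\ell_{1/2}=\ell_0$ on the event that the matched cells form a forest. The total variation distance is therefore at most the probability, under $\ell_0$, that they contain a cycle. Under $\ell_0$, the $w_c$ are i.i.d.\ uniform.

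Fix a cycle with $2l$ edges, where $2\le l\le\min(N,T)\le M^{1/2}$. Condition on all other cells, which occupy at most $M$ cubes. Each cell of the cycle falls in one of these cubes with probability at most $M/K$.

Suppose that all $2l$ cells are matched and that exactly $m$ of them avoid those cubes. These $m$ cells must then form groups of at least two. When they are revealed in order, at least $m/2$ of them fall in a cube taken by an earlier one. Each such event has conditional probability at most $2l/K\le1$. A union bound shows that all cells of the cycle are matched with probability at most
\[
\sum_{m=0}^{2l}\binom{2l}{m}\Big(\frac MK\Big)^{2l-m}2^m\Big(\frac{2l}K\Big)^{m/2}
=\Big\{\frac MK+2\Big(\frac{2l}K\Big)^{1/2}\Big\}^{2l}\le\Big(\frac{16}{A_1M}\Big)^{l}.
\]
There are at most $M^l$ cycles with $2l$ edges. The probability of a cycle is thus at most $\sum_{l\ge2}(16/A_1)^l$, which is below $\eta$ when $A_1$ is large.

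In either construction, a test of level $\alpha$ has average power at most $\alpha+\eta$ over the alternatives. Choosing the construction with the larger $\Delta$ completes the proof. \hfill$\square$

\end{document}
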